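# Your Graph Contrastive Recommender Provably Ignores Weak Tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph recommenders are usually trained with the Bayesian personalized ranking (BPR) loss. Yang et al. related this loss to COLES, a single-view graph contrastive loss, and proposed using one in place of the other. Their bounds compare loss values. They leave open what a COLES-trained model recommends, and even whether different users receive different recommendations.

We answer these questions for a degree-corrected block model with $n$ items and taste strength $\varepsilon$, in every embedding dimension $d\ge2$. Even with noiseless data, COLES gives all users *exactly the same embedding* below a sharp threshold $\varepsilon_c\asymp1/\sqrt{\ln n}$. The collapse probability in the critical window follows the Landau distribution. Above this window, as $\varepsilon\to0$, the spread between users is $\exp(-\Theta(1/\varepsilon^2))$, and we find it up to a factor $1+o(1)$. Every recommended item then has about $\beta$ times the average popularity, where $\beta$ is the negative coefficient, so for $\beta<1$ the recommendations are worse than random. With the same normalization, BPR always has spread $\Omega(\varepsilon)$. A separation also holds on sampled sparse graphs.

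## 1 Introduction

A user–item graph mixes two signals. Some items are more popular than others, and some users favor particular kinds of items. A recommender is personalized only if it uses the second signal.

Yang et al. [1] argue that LightGCN [2] with the BPR loss [3] is equivalent to single-view graph contrastive learning (GCL). For unit-norm embeddings, they state upper and lower bounds on BPR in terms of the COLES loss [4]. Yet in their ablation, COLES without extra regularizers loses half of its recall. They attribute the drop to normalization. This suggests a question that bounds on loss values cannot settle: *what does the minimizer of the contrastive loss actually recommend?* For a catalog with continuously varying popularity, we show:

***Single-view GCL ignores weak tastes, whereas BPR with the same normalization responds to them.***

COLES is linear in the scores. It therefore sends popular items to one pole of the sphere and unpopular items to the other. Only items whose popularity is almost exactly $\beta$ remain free to carry information about taste. Our contributions are as follows:

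- We find the sharp threshold for personalization and the limit law in its critical window.
- We solve the weak-taste regime above the threshold, obtaining the spread of the users, the rank of the embeddings and the top-$K$ lists.
- We prove that BPR has no such threshold, and we extend the separation to sampled graphs.

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Related Work

**Graph recommenders and GCL.** Besides [1], Wu et al. [5] identify contrastive gradient steps with graph convolutions. Tian [6] shows that many contrastive losses have the gradient of a linear loss with adaptive pair weights. Our results measure what can be lost when those weights are constant.

**Popularity and collapse.** The closest study of collapse between users is by Medepalli [7]. It analyzes BPR updates with frozen items, a constant approximation to the sigmoid factor, and a common interaction distribution for all users. Cheng [8] isolates a rank-one popularity term in optimal softmax scores. We optimize users and items jointly, make no approximation to the loss, and let tastes differ. In community detection, it is known that ignoring degrees can split nodes by degree [9], and that degree-corrected semidefinite programs recover communities [10]. We know of no earlier sharp threshold or description of the rankings for the uncorrected objective.

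**Borrowed ideas.** Lemma 4.2 is a dual-certificate argument of the kind used for synchronization [11]. Our reduced objective has the form of the Bardeen–Cooper–Schrieffer (BCS) energy [12], with items acting as Anderson's pseudospins [13]. The exponentially small gap comes from that theory, and Hainzl and Seiringer [14] prove sharp asymptotics for it. The threshold parallels Anderson's criterion that superconductivity disappears when the gap falls below the level spacing [15]. We use these works as analogies and prove the estimates we need.

## 3 Preliminaries

Let $\mathcal U$ be a finite set of users, let the items be $1,\dots,n$, and let $W_{ui}\ge0$ be the edge weights. We write $\operatorname{avg}$ for a uniform average and $|\cdot|$ for the Euclidean norm. For functions on users, $\|\phi\|^2=\operatorname{avg}_u|\phi_u|^2$. "With high probability" (w.h.p.) refers to $n\to\infty$.

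### 3.1 LightGCN

As in [1], the embeddings $e_u,e_i\in\mathbb R^d$ are unit vectors, with $d\ge2$, and the score is $y_{ui}=\langle e_u,e_i\rangle$. Before normalization, LightGCN multiplies a free embedding table by a multiple of $\sum_{l=0}^{L-1}\tilde{\mathbf A}^l$, where $\tilde{\mathbf A}$ is the normalized adjacency matrix. For odd $L$ this matrix is invertible. We therefore minimize over all unit embeddings.

With $\bar e=\operatorname{avg}_u e_u$, the **spread** of the users is
$$s=\big(\operatorname{avg}_u|e_u-\bar e|^2\big)^{1/2}.$$
If $s=0$, all users receive identical scores.

### 3.2 The two losses

We take the expectation over negatives drawn uniformly from the whole catalog, and we omit weight decay. With $\varphi(t)=\ln(1+\mathrm e^{-t})$,
$$\mathcal L_{\rm COLES}=\operatorname{avg}_{u,i}(W_{ui}-\beta)|e_u-e_i|^2,\qquad 
\mathcal L_{\rm BPR}=\operatorname{avg}_{u,i,j}W_{ui}\,\varphi(y_{ui}-y_{uj}).$$
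When $W$ has mean one, this corresponds to one negative per positive. Other sampling ratios rescale $\beta$.

### 3.3 The interaction model

We use a bipartite degree-corrected block model [9]. Each item has a popularity $p_i$ with density $\rho$ and a genre $x_i\in\{1,\dots,k\}$ with probabilities $\pi_x>0$. All these variables are independent. The weights are
$$W_{ui}=p_i\big(1+\varepsilon T(u,x_i)\big),\qquad 0<\varepsilon\le1.$$
The taste matrix satisfies $|T(u,x)|\le1$, $\operatorname{avg}_uT(u,x)=0$ and $\sum_x\pi_xT(u,x)=0$. We set $(T^*\phi)_x=\operatorname{avg}_uT(u,x)\phi_u$ and use the $L^2(\pi)$ norm on genres. The strength $\varepsilon$ may depend on $n$, while $\mathcal U,T,\pi,\rho,\beta$ and $d$ are fixed.

## 4 Theoretical Analysis

We work under one regularity assumption.

**Assumption 4.1.**

1. The density $\rho$ is bounded. It is positive and locally Lipschitz on an open interval $I\subseteq(0,\infty)$ containing $\beta$, and zero elsewhere. Also $\mathbb Ep=1$ and $\mathbb Ep^{1+\alpha}<\infty$ for some $\alpha\in(0,1)$.
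2. The top singular value $\sigma>0$ of $T^*$ is simple. Its unit singular vectors $f,g$, with $T^*f=\sigma g$, have no zero entries.

Part 1 allows uniform, exponential, lognormal and finite-mean Pareto popularity. Part 2 holds for almost every $T$. Both $f$ and $g$ have mean zero. Define
$$a=\mathbb E|p-\beta|,\qquad q=\beta^2\rho(\beta),\qquad \ell=\frac{a}{2q\sigma^2\varepsilon^2}.$$

### 4.1 The collapse criterion

The first step applies to any weighted graph. Put $M_{ui}=W_{ui}-\beta$, $h_i=\operatorname{avg}_uM_{ui}$ and $(M^*\phi)_i=\operatorname{avg}_uM_{ui}\phi_u$. For $t\ge0$, let $\gamma_i=\max(|h_i|,t)$, and suppose all $\gamma_i>0$. Define
$$\lambda_u=\operatorname{avg}_i\frac{M_{ui}h_i}{\gamma_i},\qquad 
Q_t(\phi)=\operatorname{avg}_u\lambda_u\phi_u^2-\operatorname{avg}_i\frac{(M^*\phi)_i^2}{\gamma_i}.$$
Let $\mu_t$ be the minimum of $Q_t$ over mean-zero $\phi$ with $\|\phi\|=1$.

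**Lemma 4.2.** *If $\mu_t>0$, every COLES minimizer satisfies*
$$s^2\le \frac t{\mu_t}\operatorname{avg}_i\mathbf 1[|h_i|<t].$$
*In particular, $\mu_0>0$ forces $s=0$ and $y_{ui}=\operatorname{sgn}h_i$. If $\mu_0<0$, no minimizer has $s=0$.*

### 4.2 The threshold for personalization

Let $F$ be the distribution function of the Landau law, the continuous $1$-stable law with $\mathbb E\mathrm e^{-\theta Z}=\theta^\theta$ for $\theta>0$.

**Theorem 4.3.** *There is a constant $b_0$ such that, for every sequence $\varepsilon=\varepsilon_n$,*
$$\Pr[\text{every COLES minimizer has }s=0]=F(\ell-\ln n-b_0)+o(1).$$
*The same formula holds with "some" in place of "every". Hence*
$$\varepsilon_c=\sqrt{\frac{a}{2q\sigma^2\ln n}}$$
*is a sharp threshold. For fixed $\eta>0$, w.h.p. every minimizer has $y_{ui}=\operatorname{sgn}(p_i-\beta)$ if $\varepsilon\le(1-\eta)\varepsilon_c$, and every minimizer has $s>0$ if $\varepsilon\ge(1+\eta)\varepsilon_c$.*

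Below the threshold, the model keeps one bit per item and nothing about the user. The weights are noiseless, so a lack of observations is not the cause.

### 4.3 The recommendations above the threshold

Let $r=1-\beta/p$. Under the size-biased law $p\rho(p)\,dp$, the density of $r$ is Lipschitz near $0$ and equals $q$ at $0$. So there is a constant $\kappa>0$ with
$$\mathbb E\Big[\frac p{|r|}\mathbf 1[|r|>t]\Big]=2q\ln\frac\kappa t+o(1)\qquad(t\to0).$$
Let $H=\sum_x\pi_xg_x^2\ln|g_x|$.

**Theorem 4.4.** *Suppose $\varepsilon\to0$ and $\ln n-\ell\to\infty$, and let $K=o(\varepsilon n)$. W.h.p., the following hold uniformly over all COLES minimizers.*

1. *The spread is*
$$s=(1+o(1))\,\frac{2\kappa\,\mathrm e^{-H}}{\sigma\varepsilon}\exp\Big(-\frac{a}{2q\sigma^2\varepsilon^2}\Big).$$
2. *The embeddings span exactly two dimensions, whatever $d$ is.*
3. *Every item $i$ in the top-$K$ list of any user $u$ satisfies $f_ug_{x_i}>0$ and*
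$$p_i=\beta+(1+o(1))\,\beta\sigma\varepsilon\,\frac{g_{x_i}}{f_u}.$$

By part 3, the negative coefficient sets the popularity of the recommended items. Their interaction rate is $W_{ui}=\beta+O(\varepsilon)$, while a uniformly random item has mean rate $1+o(1)$. The recommended items come from suitable genres, but the most popular items are never among them.

This describes exact minimizers. Items with popularity well above $\beta$ score $1-O(s^2)$, so finite precision may turn these preferences into ties.

### 4.4 The comparison with BPR

**Theorem 4.5.**

1. *There is $c>0$ such that w.h.p., for all $\varepsilon\in(0,1]$, every unit embedding within $c\varepsilon^2$ of the minimum BPR loss has $s\ge c\varepsilon$.*
2. *Suppose $\sup I<\mathrm e^2\inf I$, $d\ge k+3$, and $\varepsilon$ is below a suitable constant. Then every BPR minimizer ranks the items of each user exactly by $W_{ui}$.*

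Part 2 is the familiar consistency of the pairwise logistic loss [16], together with a check that the optimal scores fit on the sphere. Part 1 needs no such fit. It holds even for $d=2$ and heavy-tailed popularity.

### 4.5 The sampled graph

Let $n$ be a multiple of $|\mathcal U|$, and replace each user by $n/|\mathcal U|$ copies with separate embeddings. Draw independent counts $R_{ui}\sim\text{Poisson}(DW_{ui}/n)$, so that the mean degree is about $D$. Train both losses on the weights $nR_{ui}/D$.

**Theorem 4.6.** *For every $\eta\in(0,1)$ there are $\varepsilon_0,C>0$ such that the following holds when $\varepsilon\le\varepsilon_0$, $D/\ln n\to\infty$ and $D\le n$. W.h.p., every COLES minimizer has*
$$s\le C\Big(\frac{\ln n}{D}+\mathrm e^{-(1-\eta)\ell}\Big).$$
*If also $\varepsilon^4D/\ln D\to\infty$, then w.h.p. every BPR minimizer has $s\ge c\varepsilon$.*

## 5 Examples

These examples evaluate the theorems; we ran no experiments. Take two users and two equally likely genres, with $T=1$ on a user's own genre and $T=-1$ on the other. Then $\sigma=1$ and $H=0$. Set $\beta=0.9$, the default in [1].

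**Size of the threshold.** For exponential popularity, $a/(2q)\approx1.08$. At $n=38{,}048$, the catalog size of Yelp2018, the leading-order threshold is $\varepsilon_c\approx0.32$. At that strength, users choose their own genre almost twice as often as the other.

**Opposite outcomes.** Let $p$ be uniform on $(1/2,3/2)$, in the regime of Theorem 4.4. The mean interaction rate of a top-20 list tends to $1.5$ for BPR and to $0.9$ for COLES. A random list has expected rate $1$.

**Sampled data.** With $D=\sqrt n$ and $\varepsilon=1/\ln n$, the spread is at most $n^{-1/2+o(1)}$ for COLES and at least $c/\ln n$ for BPR.

**A repair.** Draw negatives in proportion to popularity and take $\beta=1$, as in modularity maximization [10]. Then $M_{ui}=\varepsilon p_iT(u,x_i)$, so the minimizers do not depend on $\varepsilon$ and the threshold disappears.

## 6 Conclusion

In a standard interaction model, COLES and BPR produce very different recommenders under the same normalization. COLES ignores tastes below a threshold of order $1/\sqrt{\ln n}$. For weak tastes above it, COLES personalizes exponentially little and recommends items of popularity close to $\beta$.

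Our results concern global minimizers of the two losses compared in the main theorem of [1]. They do not cover early stopping or the uniformity regularizers in its experiments, and we do not claim that its datasets lie in our regime. They do show that the contrastive loss can fail where normalization alone does no harm.

## A Proofs

We use three standard facts.

- **(F1)** An average of $n$ i.i.d. variables with a finite $(1+\alpha)$-th moment differs from its mean by $o_P(n^{-\alpha/(1+\alpha)})$, hence by $o_P(1/\ln n)$ [17].
- **(F2)** If $Y_i\ge0$ are i.i.d. and $\Pr[Y_i>t]=c/t+O(t^{-1-\alpha})$ with $c>0$, then $c^{-1}\operatorname{avg}_iY_i-\ln n$ converges in distribution to a translate of the Landau law [17].
- **(F3)** Let $Z_j$ be independent centered $n\times n$ matrices of spectral norm at most $B$. If $\sum_j\mathbb EZ_jZ_j^\top$ and $\sum_j\mathbb EZ_j^\top Z_j$ have norm at most $V$, then w.h.p. $\sum_jZ_j$ has norm $O(\sqrt{V\ln n}+B\ln n)$ [18].

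### A.1 Proof of Lemma 4.2

Minimizing COLES means maximizing $\operatorname{avg}_{u,i}M_{ui}y_{ui}$. Given the user embeddings $e$, the best $e_i$ points along $(M^*e)_i$. The users therefore maximize
$$\Phi(e)=\operatorname{avg}_i|(M^*e)_i|.$$
If $s=0$, then $\Phi=a_n:=\operatorname{avg}_i|h_i|$, with $e_i=\operatorname{sgn}(h_i)\bar e$ whenever $h_i\ne0$.

Write $e_u=\bar e+w_u$. The unit norms give
$$|\bar e|^2=1-s^2,\qquad 2\langle\bar e,w_u\rangle=s^2-|w_u|^2.\tag{1}$$
Expanding $(M^*e)_i=h_i\bar e+(M^*w)_i$ and using (1),
$$|(M^*e)_i|^2=h_i^2-h_i\operatorname{avg}_uM_{ui}|w_u|^2+|(M^*w)_i|^2.\tag{2}$$
Apply $2\sqrt X\le\gamma_i+X/\gamma_i$ to (2), and apply the definition of $\mu_t$ to each coordinate of $w$. This gives
$$2(\Phi-a_n)\le\operatorname{avg}_i\frac{(\gamma_i-|h_i|)^2}{\gamma_i}-\mu_ts^2.$$
At a minimizer the left side is nonnegative. Each summand on the right is at most $t\,\mathbf 1[|h_i|<t]$, which proves the bound.

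If $Q_0(\phi)<0$ for some mean-zero $\phi$, take $e_u=(\cos\theta\phi_u,\sin\theta\phi_u)$. By (2), $\Phi=a_n-\theta^2Q_0(\phi)/2+O(\theta^3)$, which exceeds $a_n$ for small $\theta>0$. ∎

### A.2 Proof of Theorem 4.3

Here $h_i=p_i-\beta$, which is nonzero almost surely. For mean-zero $\phi$ we have $(M^*\phi)_i=\varepsilon p_i(T^*\phi)_{x_i}$. Put $X_i=p_i^2/|h_i|$ and $S_x=\operatorname{avg}_i\mathbf 1[x_i=x]X_i$. Then
$$Q_0(\phi)=\operatorname{avg}_u\lambda_u\phi_u^2-\varepsilon^2\sum_xS_x(T^*\phi)_x^2.$$
By (F1) and the centering of $T$, each $\lambda_u=a+o_P(1/\ln n)$.

For large $t$, the event $X_i>t$ has two parts. One is an interval of popularities around $\beta$, of length $2\beta^2/t+O(t^{-2})$. The other lies in $\{p_i>t/2\}$. Hence $\Pr[X_i>t]=2q/t+O(t^{-1-\alpha})$. Applying (F2) to $\mathbf 1[x_i=x]X_i$ and to $g_{x_i}^2X_i$ gives
$$S_x=2q\pi_x\ln n+O_P(1),\qquad \sum_xS_xg_x^2=2q(\ln n+b_0+Z_n),$$
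where $b_0$ is a constant and $Z_n$ converges to the Landau law.

The form $\sum_xS_x(T^*\phi)_x^2$ is thus an $O_P(1)$ perturbation of $2q\ln n\,\|T^*\phi\|^2$. The latter has top eigenvector $f$ and a spectral gap of order $\ln n$. So the top eigenvalue $\Lambda$ of the perturbed form is its value at $f$ plus $O_P(1/\ln n)$:
$$\Lambda=2q\sigma^2\big(\ln n+b_0+Z_n+o_P(1)\big).$$

We have $\min_u\lambda_u-\varepsilon^2\Lambda\le\mu_0\le\max_u\lambda_u-\varepsilon^2\Lambda$. Therefore $\mu_0>0$ if $\ell$ exceeds all the numbers $a\Lambda/(2q\sigma^2\lambda_u)$, and $\mu_0<0$ if $\ell$ is below all of them. Each of these numbers equals $\ln n+b_0+Z_n+o_P(1)$. Since $F$ is continuous, the distribution functions converge uniformly. Lemma 4.2 finishes the proof. ∎

### A.3 Proof of Theorem 4.4

Let $\delta=2\kappa\mathrm e^{-\ell}$, so $\delta\to0$ and $n\delta\to\infty$. Estimates below hold w.h.p., uniformly over the embeddings considered.

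**Step 1: two empirical sums.** With $r_i=1-\beta/p_i$, define
$$A_x(c)=\operatorname{avg}_i\frac{\mathbf 1[x_i=x]}{\pi_x}\frac{p_i}{\sqrt{r_i^2+c^2}+|r_i|},\qquad 
B_x(c)=\operatorname{avg}_i\frac{\mathbf 1[x_i=x]}{\pi_x}\frac{p_i^2}{\max(|h_i|,c)}.$$
For deterministic $c\to0$ with $nc\to\infty$, we claim
$$A_x(c)=q\Big(\ln\frac{2\kappa}c+\frac12\Big)+o_P(1),\qquad B_x(c)=2q\ln\frac1c+O_P(1).\tag{3}$$
To compute $\mathbb EA_x(c)$, split at $|r|=t:=\sqrt c$. The outer part is $q\ln(\kappa/t)+o(1)$. The inner part is
$$\int_{-t}^t\frac{q+O(|r|)}{\sqrt{r^2+c^2}+|r|}\,dr=q\Big(\ln\frac{2t}c+\frac12\Big)+o(1).$$
The mean of $B_x$ follows from $p^2\rho(p)=q+O(|p-\beta|)$ near $\beta$. In both averages, the items with $p_i\le2\beta$ contribute variance $O(1/(nc))$. The other summands are $O(p_i)$, so the weak law of large numbers applies to them. This proves (3).

**Step 2: the spread is small.** Use Lemma 4.2 with $t=\mathrm e^{-\ell/2}$. Then $\lambda_u=a+o(1)$. For mean-zero unit $\phi$, the subtracted term in $Q_t$ is at most $\varepsilon^2\sigma^2\max_xB_x(t)=a/2+o(1)$. Hence $\mu_t\ge a/3$, and every minimizer has $s=O(\mathrm e^{-\ell/4})$.

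**Step 3: the reduced objective.** Consider any user embeddings with $s=O(\mathrm e^{-\ell/4})$. Write $\bar e=mv$ with $|v|=1$ and $m=\sqrt{1-s^2}$. Decompose $\varepsilon(T^*w)_x=m(b_xv+\zeta_x)$ with $\zeta_x\perp v$, and set $c_x=|\zeta_x|$. Then
$$(M^*e)_i=mp_i\big((r_i+b_{x_i})v+\zeta_{x_i}\big).\tag{4}$$
By (1) and the conditions on $T$, we have $|b_x|\le s^2$, $c_x\le s$ and $\sum_x\pi_xb_x=0$.

For $|b|,c\le s$,
$$\Big|\sqrt{(r+b)^2+c^2}-\sqrt{r^2+c^2}-b\operatorname{sgn}r\Big|\le3|b|\sqrt{s/|r|},$$
because the derivative of the first root in $b$ is within $\min(2,4s/|r|)$ of $\operatorname{sgn}r$. Since $\mathbb E[p|r|^{-1/2}]<\infty$, these errors contribute $O_P(s^{5/2})$ to $\Phi$. The terms $b_x\operatorname{sgn}r_i$ contribute $o(s^2/\ln n)$, by (F1) and $\sum_x\pi_xb_x=0$.

Now $\sqrt s=o(\varepsilon^2)$, $1/\ln n=O(\varepsilon^2)$ and $a_n=a+o(1/\ln n)$. Also $c_x^2A_x(c_x)=O(s)$. Expanding $m$ therefore gives
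$$\Phi-a_n=-\frac a2s^2+\sum_x\pi_xc_x^2A_x(c_x)+o(\varepsilon^2s^2).$$
Rescale by $\tau=\varepsilon\sigma s/(m\delta)$ and $t_x=c_x/\delta$, and put $J_x(t)=t^2(A_x(t\delta)/q-\ell)$. Then
$$\frac{\Phi-a_n}{q\delta^2}=-\ell\Delta+\sum_x\pi_xJ_x(t_x)+o(\tau^2),\qquad \Delta:=\tau^2-\sum_x\pi_xt_x^2.\tag{5}$$
Here $\Delta\ge0$, since $\|T^*w\|\le\sigma s$.

**Step 4: the spread.** By (3), $J_x(t)\to J(t):=t^2(\frac12-\ln t)$ in probability for each $t\ge0$, with $J(0)=0$. Each $J_x$ is concave in $t^2$ and $J$ is continuous, so convergence is uniform on bounded intervals. The ratio $J_x(t)/t^2$ decreases in $t$ and tends to $-3/2$ at $t=\mathrm e^2$. Hence $J_x(t)\le C-t^2$ for all $t\ge0$ and some constant $C$.

At a minimizer, (5) is nonnegative, so
$$(\ell-1)\Delta+(1-o(1))\tau^2\le C.$$
Thus $\tau=O(1)$ and $\Delta=o(1)$.

Define $G(\tau)=\sum_x\pi_xJ(\tau|g_x|)=\tau^2(\frac12-H-\ln\tau)$. Its unique maximum is $G(\mathrm e^{-H})=\mathrm e^{-2H}/2$. Try $e_u=(\cos\theta f_u,\sin\theta f_u)$ with $\varepsilon\sigma\theta=\mathrm e^{-H}\delta$. This has $\tau=\mathrm e^{-H}+O(\theta)$ and $t_x=\mathrm e^{-H}|g_x|+O(\theta)$. Since $\ell\theta\to0$, its value in (5) is $G(\mathrm e^{-H})+o(1)$. Every minimizer therefore satisfies
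$$\sum_x\pi_xJ(t_x)\ge G(\mathrm e^{-H})-o(1).\tag{6}$$

In particular, $\tau$ is bounded away from zero, so $\Delta/\tau^2\to0$. Equivalently, the component $w^\perp$ of $w$ orthogonal to $v$ satisfies $\|T^*w^\perp\|=(1-o(1))\sigma\|w\|$. As $\sigma$ is simple, there is a unit vector $v'\perp v$ with
$$w_u=s(f_uv'+o(1)),\qquad \zeta_x=\varepsilon\sigma s(g_xv'+o(1)).\tag{7}$$
Thus $t_x=\tau|g_x|+o(1)$, and (6) forces $\tau\to\mathrm e^{-H}$. This is part 1.

**Step 5: the rank.** Put $\gamma_i'=|(M^*e)_i|$. Since no $g_x$ vanishes, $c_x\asymp\delta$ and $b_x=o(\delta)$. By (4), there is a constant $c'>0$ with
$$\gamma_i'\ge(1-o(1))\sqrt{h_i^2+p_i^2c_{x_i}^2}\ge(1-o(1))\max(|h_i|,c'\delta).$$
Optimality gives $e_i=(M^*e)_i/\gamma_i'$ and $\operatorname{avg}_iM_{ui}e_i=\lambda_u'e_u$ for some scalars $\lambda'_u$. So every coordinate of the user embedding lies in the kernel of the symmetric form
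$$Q'(\phi)=\operatorname{avg}_u\lambda_u'\phi_u^2-\operatorname{avg}_i(M^*\phi)_i^2/\gamma_i'.$$
By (4), $y_{ui}=\operatorname{sgn}h_i+o(1)$ whenever $|r_i|\ge\sqrt\delta$. The remaining items form a vanishing fraction and have bounded weights. Hence $\lambda_u'=\operatorname{avg}_iM_{ui}y_{ui}=a+o(1)$.

Let $\sigma_2<\sigma$ be the second singular value of $T^*$. For unit $\phi$ orthogonal to the constants and to $f$,
$$Q'(\phi)\ge a-o(1)-(1+o(1))\varepsilon^2\sigma_2^2\max_xB_x(c'\delta)=a(1-\sigma_2^2/\sigma^2)-o(1)>0.$$
The kernel therefore has dimension at most two. So the users span at most a plane, and the items lie in their span. Since $\bar e\ne0$ and $w^\perp\ne0$, the span is exactly a plane. This is part 2.

**Step 6: the lists.** Measure angles from $v$ in this plane. By (7), user $u$ has angle $s(f_u+o(1))$. By (4), item $i$ has direction
$$\big(r_i+o(\varepsilon),\ \varepsilon\sigma s(g_{x_i}+o(1))\big).$$
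Fix $0<\eta<\min_u|f_u|/4$, and let $P_\eta$ be the set of items with $r_i>0$ and $|\varepsilon\sigma g_{x_i}/r_i-f_u|\le\eta$. Every item in $P_\eta$ is within angle $2\eta s$ of $u$. Conversely, every item within that angle belongs to $P_{3\eta}$.

Since $g$ takes both signs, some genre has $f_ug_x>0$. For this genre, $P_\eta$ corresponds to an interval of $r$ near zero with length of order $\eta\varepsilon$. As $\varepsilon n\to\infty$, it contains $\Omega(\eta\varepsilon n)>K$ items. Scores decrease with angular distance, so the top-$K$ list lies in $P_{3\eta}$. Letting $\eta\to0$ and using $p_i=\beta/(1-r_i)$ proves part 3. ∎

### A.4 Proof of Theorem 4.5

**Part 1.** Write $\mathcal L_{\rm BPR}=L_0+\varepsilon L_1$, where $L_0$ has weights $p_i$ and $L_1$ has weights $p_iT(u,x_i)$. W.h.p., $\bar p:=\operatorname{avg}_ip_i\le2$. Replacing every $e_u$ by $\bar e$ makes $L_1$ vanish, and $\varphi$ is $1$-Lipschitz. Hence $|L_1|\le4s$, and
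$$\mathcal L_{\rm BPR}\ge L^*-4\varepsilon s,\qquad L^*:=\min_{z\in[-1,1]^n}\operatorname{avg}_{i,j}p_i\varphi(z_i-z_j).\tag{8}$$
Fix a minimizer $z$ that depends only on the popularities. We first show that, for some constant $c_0>0$,
$$\operatorname{avg}_ip_i\sqrt{1-z_i^2}\ge c_0\quad\text{w.h.p.}\tag{9}$$

The partial derivative in $z_i$ has the sign of $\psi(z_i)-\ln p_i$, where
$$\psi(t)=\ln\frac{\operatorname{avg}_jp_j|\varphi'(z_j-t)|}{\operatorname{avg}_j|\varphi'(t-z_j)|}.$$
On $[-1,1]$ we have $\psi'\ge2/(1+\mathrm e^2)>1/5$. So $z_i=z(p_i)$, where $z(p)$ is the point of $[-1,1]$ at which $\psi$ is closest to $\ln p$. The function $z(p)$ is $5$-Lipschitz in $\ln p$.

Trying a small multiple of $\mathbf 1[p_i>1]$ in (8) shows that $L^*\le\bar p\ln2-c_1$ for a constant $c_1>0$. Thus $\operatorname{avg}_{i,j}p_i|z_i-z_j|\ge c_1$. Choose a fixed compact interval $I'\subset I$ so large that pairs with a popularity outside $I'$ contribute at most $c_1/2$, w.h.p. Then $z(p)$ varies by at least $c_1/4$ on $I'$. By the intermediate value theorem and the Lipschitz bound, $|z(p)|\le1-c_1/16$ on a subinterval of $I'$ of fixed length. By the Glivenko–Cantelli theorem, this subinterval holds a constant fraction of the items. This proves (9).

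Now set $o_i=\operatorname{sgn}(g_{x_i})\sqrt{1-z_i^2}$, and try $e_i=(z_i,o_i)$ and $e_u=(\cos\theta f_u,\sin\theta f_u)$. Since $f$ has mean zero, $L_0=L^*+O(\theta^2)$. Also
$$L_1=\theta\sigma\operatorname{avg}_{i,j}p_ig_{x_i}\varphi'(z_i-z_j)(o_i-o_j)+O(\theta^2).$$
By (9), the part of this average containing $o_i$ is at most $-c_0\min_x|g_x|/(1+\mathrm e^2)$. The part containing $o_j$ has absolute value at most
$$\operatorname{avg}_j\big|\operatorname{avg}_ip_ig_{x_i}\varphi'(z_i-z_j)\big|.$$
Given the popularities, the $g_{x_i}$ are independent with mean zero and variance one. So the last expression has conditional mean at most $n^{-1}(\sum_ip_i^2)^{1/2}=o_P(1)$.

Taking $\theta$ to be a small constant times $\varepsilon$ gives $\min\mathcal L_{\rm BPR}\le L^*-c_2\varepsilon^2$ with $c_2>0$. By (8), any embedding within $c_2\varepsilon^2/2$ of the minimum has $s\ge c_2\varepsilon/8$. The argument and its constants are unchanged if users are replaced by equally many copies.

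**Part 2.** The terms $(i,j)$ and $(j,i)$ sum to $W_{ui}\varphi(t)+W_{uj}\varphi(-t)$, where $t=y_{ui}-y_{uj}$. This is uniquely minimized at $t=\ln(W_{ui}/W_{uj})$. It suffices to attain all these minima at once.

Let $z_i=\ln(p_i/\sqrt{\inf I\cdot\sup I})$, so $|z_i|\le\omega$ for a constant $\omega\in(0,1)$. Let $\mathbf 1_x$ be the $x$-th basis vector of $\mathbb R^k$. Take
$$e_u=\Big(\sqrt\omega,\ \frac{\ln(1+\varepsilon T(u,\cdot))}{\sqrt{1-\omega}},\ *,\ 0\Big),\qquad 
e_i=\Big(\frac{z_i}{\sqrt\omega},\ \sqrt{1-\omega}\,\mathbf 1_{x_i},\ 0,\ *\Big).$$
For small $\varepsilon$, the starred entries can be chosen to give unit norms. Then $y_{ui}=\ln W_{ui}+\text{const}$, as required. ∎

### A.5 Proof of Theorem 4.6

**COLES.** Let $d_i=\sum_uR_{ui}$ and $\hat p_i=d_i/D$, so that now $h_i=\hat p_i-\beta$. We apply Lemma 4.2 with
$$t=\max\big(C_1\ln n/D,\ \mathrm e^{-(1-\eta)\ell}\big),$$
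where $C_1$ is a large constant.

The $d_i$ are i.i.d. and independent of the genres. If $\Gamma$ is a Gamma variable of shape $j+1$ and scale one, then $D\Pr[d_i=j]=\mathbb E\rho(\Gamma/D)$. This quantity is bounded, and it tends to $\rho(\beta)$ as $D\to\infty$ and $j/D\to\beta$. We have $t\ge1/D$ and $nt\to\infty$. Summing over $j$ and bounding fluctuations as in (3) gives, w.h.p.,
$$\operatorname{avg}_i\mathbf 1[|h_i|<t]=O(t),\qquad 
\operatorname{avg}_i\frac{\mathbf 1[x_i=x]}{\pi_x}\frac{\hat p_i^2}{\gamma_i}\le(2+\eta)q\ln\frac1t+O(1).\tag{10}$$
Also $\operatorname{avg}_i\hat p_i\le2$ and $\operatorname{avg}_i|h_i|=a+o(1)$.

Condition on the item degrees and genres. Each edge of item $i$ independently picks user $u$ with probability $(1+\varepsilon T(u,x_i))/n\le2/n$. Let $N$ be $R$ minus its conditional mean. For mean-zero unit $\phi$,
$$\frac{(M^*\phi)_i}{\sqrt{\gamma_i}}=\frac{\varepsilon\hat p_i(T^*\phi)_{x_i}}{\sqrt{\gamma_i}}+\sum_u\frac{N_{ui}}{D\sqrt{\gamma_i}}\phi_u.$$
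Copying users does not change $\sigma$. By (10), the first term has mean square at most
$$(1+\eta/2)(1-\eta)a+O(\varepsilon^2)\le(1-\eta/2)a,$$
provided $\varepsilon_0$ is small.

The matrix in the second term is a sum of independent centered matrices, one per edge, each of norm $O(1/(D\sqrt t))$. Both variance parameters in (F3) are at most $2\max_i\hat p_i/(D\gamma_i)\le2(1+\beta/t)/D$. Its norm is therefore $O(C_1^{-1/2})$ w.h.p.

The conditional mean of $\lambda_u$ is at least $a-t-2\varepsilon-o(1)$. Its fluctuation is a sum of independent terms bounded by $1/D$, with total variance $O(1/D)$. Bernstein's inequality and a union bound make all these fluctuations $O(\sqrt{\ln n/D})=o(1)$.

For large $C_1$ and small $\varepsilon_0$, it follows that $\mu_t\ge\eta a/4$. Lemma 4.2 and (10) give $s=O(t)$.

**BPR.** Condition on the popularities and genres, with $\bar p\le2$. For a fixed embedding, the sampled loss is
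$$\frac1{nD}\sum_{u,i}R_{ui}\operatorname{avg}_j\varphi(y_{ui}-y_{uj}),$$
and its mean is the noiseless loss. By Bernstein's inequality for Poisson sums, a deviation of $\theta\le1$ has probability at most $2\exp(-\Omega(nD\theta^2))$.

Take a $1/D$-net of each of the $2n$ spheres. Their product has at most $(3D)^{2nd}$ points. W.h.p. the total edge count is $O(nD)$, so rounding to the net changes either loss by $O(1/D)$. A union bound shows that the two losses differ uniformly by $O(\sqrt{d\ln D/D})=o(\varepsilon^2)$. Every sampled minimizer is thus within $c\varepsilon^2$ of the noiseless minimum, and Theorem 4.5 applies. ∎
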